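\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ma}{\mathbf{M}_\alpha}
\newcommand{\Hs}{\mathcal{H}^1}
\newcommand{\Img}{\operatorname{Im}}
\newcommand{\spt}{\operatorname{spt}}

\title{Saturation of optimal transport multi-paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49Q22}
\keywords{ramified transportation, capacity constraint, transport multi-path, good decomposition, number of components}

\begin{document}

\begin{abstract}
This article studies how many components are needed to transport a mass $M$ optimally in $\R^m$, when each component carries at most $c$ and pays its own $\Ma$-cost. For $\alpha>1-1/m$, Xia and Sun found a minimizer with fewer than $2M/c+1$ components. In the same range, we bound the excess over the trivial lower bound $M/c$ by a geometric quantity. For supports of joint diameter $D$ at distance $d>0$, the excess is at most $C(D/d)^m$, independently of the mass and of the capacity. The order $(D/d)^m$ is sharp, and when $m\ge3$ no bound of this kind holds for $\alpha<1-1/m$. We also show, for every $\alpha\in(0,1)$, that mutually singular measures joined at finite cost need only $(1+o(1))M/c$ components as $c\to0$.
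\end{abstract}

\maketitle

\section{Introduction}

Optimal transportation asks for the cheapest way of moving one distribution of mass onto another. In its ramified (or branched) version, moving mass together is rewarded, and efficient systems take the form of branching networks. The discrete problem goes back to Gilbert \cite{gilbert}. For general measures it was formulated by Xia \cite{xia2003} in Eulerian terms and by Maddalena, Morel and Solimini \cite{msm} in Lagrangian terms. We refer to the book \cite{book} and the recent survey \cite{survey} for the theory, and to \cite{bw} for more general costs.

Let $\mu^-,\mu^+$ be compactly supported Radon measures on $\R^m$ of equal mass $M>0$. The set $Path(\mu^-,\mu^+)$ of transport paths consists of the rectifiable $1$-currents $T$ of finite mass with $\partial T=\mu^+-\mu^-$. If $T$ has multiplicity $\theta$, its cost is $\Ma(T)=\int\theta^\alpha\,d\Hs$. Throughout, $\alpha\in(0,1)$. To model carriers of limited size, Xia and Sun \cite{xiasun} proposed the following problem.

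\begin{problem}\label{problem}
Given $c>0$, minimize $\Ma(\vec T):=\sum_k\Ma(T_k)$ among all finite or countable lists $\vec T=(T_1,T_2,\cdots)$ with
\[
T_k\in Path(\mu_k^-,\mu_k^+),\qquad \sum_k\mu_k^\pm=\mu^\pm,\qquad 0<m_k:=\|\mu_k^-\|=\|\mu_k^+\|\le c .
\]
\end{problem}

Such a list, together with its marginals $\mu_k^\pm$, is a \emph{transport multi-path}. It is \emph{optimal} if its cost is finite and minimal. We call $m_k$ the \emph{load} and $\varepsilon_k:=1-m_k/c$ the \emph{slack} of the component $T_k$. If there are $N$ components, then
\begin{equation}\label{eq:slack}
N=\frac Mc+\sum_{k=1}^N\varepsilon_k .
\end{equation}
Two components of total load at most $c$ can be merged at no extra cost. We call $\vec T$ \emph{reduced} if no such pair exists.

The main theorem of \cite{xiasun}, Theorem 3.3 there, gives for $\alpha>1-1/m$ an optimal multi-path with
\begin{equation}\label{eq:XS}
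N<2M/c+1 .
\end{equation}
We know of no later improvement of this bound. It comes from merging, and it leaves open whether the components of a minimizer are nearly full or only half full. The next example shows that the answer must involve the geometry of the data.

\begin{example}\label{ex:dipoles}
Let $c=1$. Take $2n$ points $x_i,y_i$ at mutual distances at least $1$, with $|x_i-y_i|=1$. Let $\mu^-=t\sum_i\delta_{x_i}$ and $\mu^+=t\sum_i\delta_{y_i}$, where $\lceil t\rceil-t<1/2$. If a component takes or delivers a mass $s$ at one of these points, slicing by spheres shows that it pays at least $s^\alpha/2$ in the open ball of radius $1/2$ around that point. These balls are disjoint. When $t$ is divided into pieces $s\le 1$, the sum $\sum s^\alpha$ is least exactly when at most one piece is smaller than $1$, and straight segments attain the resulting bound. So in a minimizer each atom is divided into $\lceil t\rceil$ pieces, all larger than $1/2$. No component can take two of them, and hence $N=n\lceil t\rceil$.
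\end{example}

In this example each dipole contributes at most one unit of slack. This article shows that the same is true in general: each location and length scale at which transport takes place contributes a bounded amount of slack, however much mass is moved there. Let $\mathcal W$ be the dyadic Whitney decomposition of $\{(x,y)\in\R^m\times\R^m:x\ne y\}$, recalled in \S2, and set
\begin{equation}\label{eq:Phi}
\Phi_c(\pi):=\sum_{Q\in\mathcal W}\min\Big\{1,\frac{\pi(Q)}c\Big\},\qquad
\Phi_c(\mu^-,\mu^+):=\sup_{\pi\in Plan(\mu^-,\mu^+)}\Phi_c(\pi),
\end{equation}
where $Plan(\mu^-,\mu^+)$ is the set of measures with marginals $\mu^-$ and $\mu^+$. Our main result, Theorem \ref{thm:main}, says that for $\alpha\in(1-1/m,1)$ and arbitrary $\mu^\pm$ there is an optimal multi-path which satisfies both \eqref{eq:XS} and
\[
N\le \frac Mc+1+C(m,\alpha)\,\Phi_c(\mu^-,\mu^+).
\]
In particular, if the two supports are at distance $d>0$ and their union has diameter $D$, then
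\begin{equation}\label{eq:sep}
\frac Mc\le N\le \frac Mc+C(m,\alpha)\Big(\frac Dd\Big)^m\qquad\text{for every } c>0 .
\end{equation}

After the preliminaries of \S2, we consider all $\alpha\in(0,1)$ in \S3. There we find the best bound on $N$ in terms of $M/c$ alone, and prove in Theorem \ref{thm:asymptotic} that $N\sim M/c$ as $c\to0$ for mutually singular measures. In \S4 we show that most components of a minimizer carry a fixed share of the capacity between two very small sets. In \S5 we use these sets to pass slack from one component to another, which proves the main result. Finally, the case study of \S6 shows that \eqref{eq:sep} fails whenever $m\ge3$ and $\alpha<1-1/m$, even for a single source. We do not decide whether \eqref{eq:sep} holds at $\alpha=1-1/m$, or for $m=2$ and $\alpha<1/2$.

Several tools come from earlier work. Lemma \ref{lem:perturb} is a quantitative form of the concavity argument in \cite[Theorem 4.1]{xiasun}, in which we allow the marginals to be violated and then repaired. Exchanges of load between carriers are classical in split delivery routing \cite{dror}. We also use the landscape function of Santambrogio \cite{landscape}, the cutting of good decompositions as in \cite{cdm}, the dyadic construction of \cite{xia2003}, and an extreme point argument in the style of Beck and Fiala \cite{beckfiala}. The limit of the cost in Theorem \ref{thm:asymptotic} is analogous to the radial term of Haimovich and Rinnooy Kan \cite{hrk} in vehicle routing.

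\section{Preliminaries}

The letter $C$ denotes positive constants depending only on $m$ and $\alpha$. Balls $B(y,R)$ are closed.

\subsection{Facts from ramified transportation}
The cost $\Ma$ is subadditive, and $\Ma(tT)=|t|^\alpha\Ma(T)$. Let $d_\alpha(\nu,\nu')$ be its infimum over $Path(\nu,\nu')$. We use the following standard facts about measures supported in a fixed compact set (see \cite{xia2003}, \cite{book} and \cite[\S\S3--4]{cdm}).
\begin{itemize}
\item[(a)] The infimum is attained when it is finite. It is lower semicontinuous under weak convergence of $\nu,\nu'$, and therefore countably subadditive. For finitely supported measures it is attained by a finite graph without loops.
\item[(b)] If $\alpha>1-1/m$, and $\nu,\nu'$ have mass $t$ and are concentrated on a set of diameter $L$, then
\begin{equation}\label{eq:irrigation}
d_\alpha(\nu,\nu')\le C_0\,t^\alpha L,\qquad C_0=C_0(m,\alpha)\ge1 .
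\end{equation}
In this range $d_\alpha$ metrizes the weak convergence of probability measures.
\end{itemize}
Any sublist of an optimal multi-path is optimal between the sums of its own marginals. In particular, every component is an optimal transport path.

\subsection{Good decompositions}
For a rectifiable current $T$ carried by a set $E$ with multiplicity $\theta>0$, write $|T|=\theta\,\Hs\llcorner E$ and $\mathbf M(T)=|T|(\R^m)$. For a bounded Borel function $g$, the current $gT$ is obtained by multiplying the multiplicity by $g$. Let $\Gamma$ be the space of $1$-Lipschitz curves $\gamma:[0,\infty)\to\R^m$ of finite length. Let $\Gamma_x$ be the set of curves passing through $x$, and $I_\gamma$ the current of integration along $\gamma$.

Let $T\in Path(\nu^-,\nu^+)$ be optimal, with $\nu^-\perp\nu^+$. Then $T$ has a \emph{good decomposition} (\cite{smirnov,paolini}; see \cite[Theorems 3.4, 3.5 and Proposition 3.6]{cdm}). This is a measure $\eta$ on nonconstant simple curves, under which $\gamma(0)$ and $\gamma(\infty)$ have distributions $\nu^-$ and $\nu^+$, such that
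\[
T=\int I_\gamma\,d\eta,\qquad |T|=\int\Hs\llcorner\Img\gamma\,d\eta .
\]
Moreover $\theta(x)=\eta(\Gamma_x)$ for $\Hs$-a.e.\ $x\in E$. We use this formula to define $\theta$ everywhere, so that $\theta\le\|\nu^-\|$.

Since there is no cancellation, almost every curve follows the orientation of $T$. Hence, if $\eta'\le\eta$ and $\gamma^*$ is a measurably chosen subarc of $\gamma$, then
\begin{equation}\label{eq:subarc}
\int I_{\gamma^*}\,d\eta'=gT,\quad\text{where } 0\le g\le1\text{ and } g|T|=\int\Hs\llcorner\Img\gamma^*\,d\eta' .
\end{equation}
If several non-overlapping subarcs are chosen on each curve, the corresponding functions $g$ have sum at most $1$.

For an optimal multi-path with $\mu_k^-\perp\mu_k^+$ for each $k$, we fix good decompositions $\eta_k$ of the $T_k$, with multiplicities $\theta_k$. We denote by $\pi_k$ the distribution of $(\gamma(0),\gamma(\infty))$ under $\eta_k$. Then $\pi:=\sum_k\pi_k$ belongs to $Plan(\mu^-,\mu^+)$ and does not charge the diagonal.

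\subsection{Whitney pairs}
Dyadic cubes are half-open, and $\ell(P)$ is the side of $P$. Two dyadic cubes of equal side are adjacent if their closures meet. A \emph{Whitney pair} of side $\ell$ is a product $Q=Q^-\times Q^+$ of two non-adjacent dyadic cubes of side $\ell$ whose parents are adjacent. The family $\mathcal W$ of Whitney pairs is a partition of $\{x\neq y\}$, and
\begin{equation}\label{eq:whitney}
\operatorname{dist}(Q^-,Q^+)\ge\ell,\qquad \operatorname{diam}(Q^-\cup Q^+)\le4\sqrt m\,\ell .
\end{equation}
A given cube occurs as $Q^-$, or as $Q^+$, in at most $6^m$ pairs.

\section{Existence and asymptotic size of an optimal multi-path}

In this section $\alpha\in(0,1)$ is arbitrary. Let $E_c$ be the infimum in Problem \ref{problem}. Suppose that finitely many paths $S_i$, with loads $M_i$ of any size, have marginals adding up to $\mu^\pm$. Dividing $S_i$ into $\lceil M_i/c\rceil$ equal parts gives
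\begin{equation}\label{eq:copies}
c^{1-\alpha}E_c\le\sum_i(M_i+c)^{1-\alpha}\Ma(S_i).
\end{equation}
We first record the existence argument of \cite{xiasun}, with an exact count.

\begin{proposition}\label{prop:existence}
If $d_\alpha(\mu^-,\mu^+)<\infty$, then a reduced optimal multi-path exists. Every reduced multi-path has $N\le\max\{1,\lceil2M/c\rceil-1\}$. For every value of $M/c$, there are data for which no optimal multi-path has fewer components than this.
\end{proposition}

\begin{proof}
A reduced multi-path is finite, since at most one load is $\le c/2$. If $N\ge2$, averaging $m_k+m_l>c$ over all pairs gives $2M/N>c$, which is the bound.

Any multi-path can be made reduced without raising its cost: merge a tail of total load at most $c$, and then merge pairs as long as possible. By \eqref{eq:copies}, $E_c<\infty$. Along a subsequence of a reduced minimizing sequence, $N$ is constant and all marginals converge weakly. Join the nonzero limits by optimal paths. By lower semicontinuity this gives a minimizer, which we reduce again.

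For the last claim we may take $c=1$ and $M>1/2$. Apply Example \ref{ex:dipoles} with $n=\lceil 2M\rceil-1$ and $t=M/n\in(1/2,1]$.
\end{proof}

The extremal data above depend on $c$. For fixed mutually singular data the factor $2$ disappears. Let $W_1(\mu^-,\mu^+)$ be the minimum of $\int|x-y|\,d\pi$ over $Plan(\mu^-,\mu^+)$.

\begin{theorem}\label{thm:asymptotic}
Let $\alpha\in(0,1)$, $\mu^-\perp\mu^+$ and $d_\alpha(\mu^-,\mu^+)<\infty$. For each $c$, let $N_c$ be the number of components of any reduced optimal multi-path. Then
\[
\lim_{c\to0}c^{1-\alpha}E_c=W_1(\mu^-,\mu^+)\qquad\text{and}\qquad\lim_{c\to0}cN_c=M .
\]
\end{theorem}

\begin{proof}
Let $T\in Path(\mu^-,\mu^+)$ be optimal, with good decomposition $\eta$. For $\eta$-a.e.\ $\gamma$, every nontrivial subarc has positive $|T|$-measure. Sampling independent points with law $|T|/\mathbf M(T)$ and using Fubini's theorem, we obtain a sequence of points whose intersection with $\eta$-a.e.\ curve is dense in that curve. Let $F_n$ consist of the first $n$ points.

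Fix $n$. If $\gamma$ meets $F_n$, its head is the arc up to its first point in $F_n$, and its tail is the arc from its last point in $F_n$. Let $H_x$ be the $\eta$-integral of the heads ending at $x$, and $a_x$ the measure of the corresponding curves. Define $H'_y$ and $b_y$ likewise from the tails starting at $y$. Let $S_0$ be the integral of the curves missing $F_n$, and $M_0$ their measure. By \eqref{eq:subarc},
\[
S_0+\sum_xH_x+\sum_yH'_y=g_nT,\qquad 0\le g_n\le1,
\]
and each summand is a nonnegative function times $T$. Heads and tails shrink to points as $n\to\infty$, so $\mathbf M(g_nT)\to0$ by dominated convergence. Since $\Ma(T)<\infty$, also $\Ma(g_nT)\to0$.

Put $\mathbf a=\sum a_x\delta_x$ and $\mathbf b=\sum b_y\delta_y$. As $\mathbf b-\mathbf a=\mu^+-\mu^--\partial(g_nT)$, Kantorovich duality gives $W_1(\mathbf a,\mathbf b)\le W_1(\mu^-,\mu^+)+\mathbf M(g_nT)$. Let $(q_{xy})$ be an optimal plan for $W_1(\mathbf a,\mathbf b)$. Apply \eqref{eq:copies} to $S_0$ and to the paths
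\[
\frac{q_{xy}}{a_x}H_x+q_{xy}\llbracket x,y\rrbracket+\frac{q_{xy}}{b_y}H'_y
\]
of load $q_{xy}>0$. Using H\"older's inequality pointwise in the second line, we get
\begin{align*}
\limsup_{c\to0}c^{1-\alpha}E_c
&\le W_1(\mathbf a,\mathbf b)+M_0^{1-\alpha}\Ma(S_0)+\sum_xa_x^{1-\alpha}\Ma(H_x)+\sum_yb_y^{1-\alpha}\Ma(H'_y)\\
&\le W_1(\mu^-,\mu^+)+\mathbf M(g_nT)+(2M)^{1-\alpha}\Ma(g_nT).
\end{align*}
The last two terms vanish as $n\to\infty$.

Conversely, an optimal multi-path has $\theta_k\le m_k=c(1-\varepsilon_k)$, so
\[
c^{1-\alpha}E_c\ge\sum_k(1-\varepsilon_k)^{\alpha-1}\mathbf M(T_k)
\ge W_1(\mu^-,\mu^+)+(1-\alpha)\sum_k\varepsilon_k\int|x-y|\,d\pi_k .
\]
This proves the first limit, and shows that the last sum tends to $0$. Given $\zeta>0$, choose disjoint compact sets $K^\pm$ with $\mu^\pm(\R^m\setminus K^\pm)<\zeta$. Then
\[
\sum_k\varepsilon_km_k\le2\zeta+\frac1{\operatorname{dist}(K^-,K^+)}\sum_k\varepsilon_k\int|x-y|\,d\pi_k ,
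\]
so $\sum_k\varepsilon_km_k\to0$. All loads but at most one exceed $c/2$, and \eqref{eq:slack} gives $0\le cN_c-M\le c+2\sum_k\varepsilon_km_k\to0$.
\end{proof}

\section{Properties of the components}

Throughout this section we assume that
\begin{equation}\label{eq:standing}
\begin{gathered}
1-1/m<\alpha<1,\qquad c=1,\\
\vec T=(T_1,\cdots,T_N)\text{ is optimal},\qquad \mu_k^-\perp\mu_k^+\text{ for each }k .
\end{gathered}
\end{equation}
Thus $\theta_k\le1$. We set $\beta:=1-m(1-\alpha)>0$. Components of load zero are always discarded from a competitor.

\subsection{Perturbations}
The first lemma says that what is gained from concavity cannot exceed the cost of restoring the marginals.

\begin{lemma}\label{lem:perturb}
Let $G\subseteq\{1,\cdots,N\}$, and let $S_k=g_kT_k$ with $|g_k|\le1$ for $k\in G$. Let $(t_k)_{k\in G}$ be a random vector in $[-1,1]^G$ with finitely many values and mean zero. Suppose that for each value there are currents $U_k$ such that replacing $T_k$ by $T_k+t_kS_k+U_k$, $k\in G$, gives a multi-path from $\mu^-$ to $\mu^+$. Then
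\[
\sum_{k\in G}\mathbb E[t_k^2]\int g_k^2\,d|T_k|\le C\,\mathbb E\sum_{k\in G}\Ma(U_k).
\]
\end{lemma}

\begin{proof}
For $|s|\le1$ we have $(1+s)^\alpha\le1+\alpha s-\kappa s^2$ with $\kappa=\alpha(1-\alpha)/8$. By optimality and subadditivity,
\[
0\le\sum_{k\in G}\Big(\int(\alpha t_kg_k-\kappa t_k^2g_k^2)\,\theta_k^{\alpha-1}\,d|T_k|+\Ma(U_k)\Big).
\]
Take expectations and use $\theta_k^{\alpha-1}\ge1$.
\end{proof}

The gain can be bounded below in terms of $\partial S_k$.

\begin{lemma}\label{lem:gain}
If $g$ is bounded and Borel, and $\varphi$ is smooth and supported in a ball $B$ of radius $R$, then
\[
|\partial(gT_k)(\varphi)|^2\le CR\,\|\nabla\varphi\|_\infty^2\int g^2\,d|T_k| .
\]
\end{lemma}

\begin{proof}
Since $\partial(gT_k)(\varphi)=gT_k(d\varphi)$, by the Cauchy--Schwarz inequality it suffices to show $|T_k|(B)\le CR$. On each curve meeting $B$, take the arc between its first and last points in $B$. By \eqref{eq:subarc} these arcs integrate to a current $fT_k$, with $0\le f\le1$ and $f=1$ on $B$. Its boundary is the difference of two measures on $B$ of equal mass at most $1$. Replacing $fT_k$ by a path given by \eqref{eq:irrigation}, we get $\Ma(T_k)\le\Ma((1-f)T_k)+CR$. Hence $|T_k|(B)\le\Ma(\mathbf 1_BT_k)\le CR$.
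\end{proof}

\subsection{Cores}
For $\gamma\in\Gamma$ put
\[
s(\gamma):=|\gamma(\infty)-\gamma(0)|,\qquad z_k(\gamma):=\int_{\Img\gamma}\theta_k^{\alpha-1}\,d\Hs\ \ge\ \Hs(\Img\gamma).
\]
The second quantity is the landscape function of \cite{landscape}, read on curves. Let $\Lambda:=8\sqrt m\,C_0/\alpha$. We call $\gamma$ \emph{costly} for $T_k$ if $z_k(\gamma)>\Lambda s(\gamma)$, and \emph{cheap} otherwise.

\begin{lemma}\label{lem:costly}
We have $\sum_k\eta_k(\{\gamma\text{ costly for }T_k\})\le\Phi_1(\pi)$.
\end{lemma}

\begin{proof}
It suffices to show that the costly curves with endpoints in a given Whitney pair, of side $\ell$, have total measure less than $1$. Otherwise there are $\eta_k'\le\eta_k$ concentrated on such curves, with $\sum_k\|\eta_k'\|=1$. Remove $g_kT_k=\int I_\gamma\,d\eta'_k$ from $T_k$. Since $1-(1-g)^\alpha\ge\alpha g$, by \eqref{eq:subarc} this saves at least
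\[
\alpha\sum_k\int g_k\theta_k^{\alpha-1}\,d|T_k|=\alpha\sum_k\int z_k\,d\eta'_k\ge\alpha\Lambda\ell=8\sqrt m\,C_0\ell .
\]
By \eqref{eq:irrigation} and \eqref{eq:whitney}, one new component carries the removed mass at cost at most $4\sqrt m\,C_0\ell$. This contradicts optimality.
\end{proof}

\begin{definition}
A \emph{core} of $T_k$ in $Q\in\mathcal W$ is a measure $\hat\eta_k\le\eta_k$ concentrated on curves that have $(\gamma(0),\gamma(\infty))\in Q$ and pass through one common point.
\end{definition}

\begin{proposition}\label{prop:core}
There is $a=a(m,\alpha)\in(0,1)$ such that, with at most $C\Phi_1(\pi)$ exceptions, every component with $m_k>1/2$ has a core of mass $a$ in some Whitney pair.
\end{proposition}

\begin{proof}
Define $u\in(0,1/8)$ by $(4u)^{\alpha-1}=2\Lambda$. By Lemma \ref{lem:costly}, there are at most $\Phi_1(\pi)/u$ components whose costly curves have measure greater than $u$. Let $T_k$ be any other component with $m_k>1/2$. The restriction $\eta'$ of $\eta_k$ to cheap curves has mass greater than $u$, so there is $L>0$ with
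\[
\eta'(\{s>L\})\le u\le\eta'(\{s\ge L\}).
\]
Take a cheap curve $\gamma_0$ with $s(\gamma_0)\ge L$. The part of $\gamma_0$ where $\theta_k\le4u$ has length at most $z_k(\gamma_0)/(2\Lambda)\le s(\gamma_0)/2$. So $\theta_k>4u$ on a part of length at least $L/2$.

Let $\eta''$ be the restriction of $\eta'$ to $\{s<uL/(4\Lambda)\}$. Its curves have length at most $uL/4$, so by Fubini's theorem
\[
\int_{\Img\gamma_0}\eta''(\Gamma_x)\,d\Hs(x)\le uL/4 .
\]
Hence there is a point $x$ with $\eta_k(\Gamma_x)>4u$ and $\eta''(\Gamma_x)<u$. Discard from $\Gamma_x$ the costly curves, and the cheap ones with $s>L$ or $s<uL/(4\Lambda)$. A set of measure at least $u$ remains. Its curves lie in $B(x,\Lambda L)$ and satisfy $uL/(4\Lambda)\le s\le L$. By \eqref{eq:whitney} their endpoints fall in at most $C$ Whitney pairs, and one of these receives measure at least $a:=u/C$.
\end{proof}

For each non-exceptional $k$ with $m_k>1/2$ we fix one core $\hat\eta_k$ of mass $a$, with common point $x_k$. Let $\sigma_k^\pm\le\mu_k^\pm$ be the distributions of its endpoints. Let $I_Q$ be the set of indices whose chosen core is in $Q$. Clearly
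\begin{equation}\label{eq:IQ}
|I_Q|\le\pi(Q)/a .
\end{equation}

The two ends of a core can be varied independently. Given $\nu\le\sigma_k^+$, weight $\hat\eta_k$ by $\frac{d\nu}{d\sigma_k^+}(\gamma(\infty))$ and keep only the arcs after $x_k$. By \eqref{eq:subarc} this gives a current $gT_k$ with $0\le g\le1$ and boundary $\nu-\|\nu\|\delta_{x_k}$. For $\nu\le\sigma_k^-$, the arcs before $x_k$ give in the same way the boundary $\|\nu\|\delta_{x_k}-\nu$. Subtracting two currents of the same kind, or adding two of different kinds, we obtain the following.

\begin{lemma}\label{lem:ends}
Let $\nu,\nu'$ be positive measures of equal mass, each dominated by $\sigma_k^-$ or by $\sigma_k^+$. Then $\nu-\nu'=\partial(gT_k)$ for some $g$ with $|g|\le1$. \qed
\end{lemma}

\subsection{Concentration of the cores}
Fix $Q\in\mathcal W$. After a dilation by a power of $2$, we assume that $Q$ has side $1$. We say that a measure $\sigma$ is \emph{$(R,w)$-split} if, for some $y$,
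\[
\sigma(B(y,R))\ge w\qquad\text{and}\qquad\sigma\big(B(y,8R)\setminus B(y,2R)\big)\ge w .
\]

\begin{lemma}\label{lem:split}
Let $0<R\le\sqrt m$ and $0<w\le1$. Then $\sigma_k^+$ is $(R,w)$-split for at most $CR^{-m}w^{-2m/\beta}$ indices $k\in I_Q$. The same holds for $\sigma_k^-$.
\end{lemma}

\begin{proof}
By reversing orientations, it is enough to treat $\sigma_k^+$. Let $G$ be the set of these indices, and $y_k$ the corresponding points. Choose $\nu_k,\nu_k'\le\sigma_k^+$ of mass $w$, concentrated on the ball and on the annulus respectively. Lemma \ref{lem:ends} gives $S_k=g_kT_k$ with $\partial S_k=\nu_k-\nu_k'$. Take $\varphi$ equal to $1$ on $B(y_k,R)$ and supported in $B(y_k,2R)$, with $|\nabla\varphi|\le2/R$. Lemma \ref{lem:gain} yields
\begin{equation}\label{eq:splitgain}
\int g_k^2\,d|T_k|\ge Rw^2/C .
\end{equation}

Let $\zeta:=\tau Rw^{2/\beta}$, where $\tau=\tau(m,\alpha)\le1/\sqrt m$ will be small. Cover $Q^+$ by $L\le C\zeta^{-m}$ disjoint grid cubes $P$ of side $\zeta$. We claim that $|G|<2L$, which proves the lemma. Suppose that $|G|\ge2L$. The polytope
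\[
\Big\{t\in[-1,1]^G:\ \sum_{k\in G}t_k(\nu_k-\nu_k')(P)=0\text{ for all }P\Big\}
\]
contains $0$ and is cut out of the cube by $L$ equations. So it has a vertex $t^*$, and $|t_k^*|=1$ for at least $|G|-L\ge|G|/2$ indices. Let $t=\pm t^*$, each sign with probability $1/2$.

For either sign, let $\lambda_k^+-\lambda_k^-$ be the Jordan decomposition of $t_k(\nu_k-\nu_k')$. Then $\lambda_k^\pm\le\mu_k^+$ and $\|\lambda_k^+\|=\|\lambda_k^-\|\le1$. The measure $\omega:=\sum_k\lambda_k^-$ satisfies $\omega(P)=\sum_k\lambda_k^+(P)$ for each $P$. Set
\[
\tilde\lambda_k:=\sum_{P:\,\omega(P)>0}\frac{\lambda_k^+(P)}{\omega(P)}\,\omega\llcorner P ,
\]
so that $\sum_k\tilde\lambda_k=\omega$ and $\tilde\lambda_k(P)=\lambda_k^+(P)$. The measure $\lambda_k^+$ charges at most $C(R/\zeta)^m$ cubes. Applying \eqref{eq:irrigation} in each of them, and then H\"older's inequality, we find $U_k\in Path(\lambda_k^+,\tilde\lambda_k)$ with
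\[
\Ma(U_k)\le C\zeta\sum_P\lambda_k^+(P)^\alpha\le C\zeta\,(R/\zeta)^{m(1-\alpha)}=C\tau^\beta Rw^2 .
\]
The current $T_k+t_kS_k+U_k$ is a path from $\mu_k^-$ to the positive measure $\mu_k^+-\lambda_k^-+\tilde\lambda_k$. Neither the loads nor the sum of the targets has changed. Lemma \ref{lem:perturb} and \eqref{eq:splitgain} therefore give $|G|Rw^2\le C\tau^\beta|G|Rw^2$, which is false for small $\tau$.
\end{proof}

\begin{proposition}\label{prop:concentration}
Let $Q$ have side $1$. The indices in $I_Q$ can be relabelled $k=1,2,\cdots$ so that there are measures $\rho_k^\pm\le\sigma_k^\pm$ of mass $a/2$, each concentrated on a subset of $Q^\pm$ of diameter at most $Ck^{-1/m}$.
\end{proposition}

\begin{proof}
Let $R_i:=2^{-i}\sqrt m$. Choose $\bar w=\bar w(m,\alpha)>0$ with $\bar w\le9^{-m}a/2$ and $\bar w\sum_{n\ge1}2^{-n\beta/4}\le a/2$. Fix $j\ge1$, and put $w_i:=\bar w\,2^{-(j-i)\beta/4}$ for $0\le i<j$. By Lemma \ref{lem:split}, the number of $k\in I_Q$ for which $\sigma_k^-$ or $\sigma_k^+$ is $(R_i/4,w_i)$-split for some $i<j$ is at most
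\[
C\sum_{i<j}2^{im}\,2^{(j-i)m/2}\le C2^{jm}.
\]

Let $\sigma$ be $\sigma_k^-$ or $\sigma_k^+$ for any other $k$. We construct balls $B_i$ of radius $R_i$, $0\le i\le j$, with
\[
\sigma(B_i)\ge a-\sum_{n<i}w_n\ge a/2 .
\]
For $B_0$ take a ball containing the unit cube that carries $\sigma$. Given $B_i$ with $i<j$, cover it by at most $9^m$ balls of radius $R=R_i/4$ centered in $B_i$. One of them, $B(y,R)$, has measure at least $w_i$. Since $B_i\subseteq B(y,8R)$ and $\sigma$ is not $(R,w_i)$-split, the ball $B_{i+1}:=B(y,2R)$ has measure at least $\sigma(B_i)-w_i$.

Let $r_k^*\le\sqrt m$ be the infimum of the radii $r$ such that each of $\sigma_k^\pm$ gives mass at least $a/2$ to some ball of radius $r$. We have shown that $|\{k:r_k^*>R_j\}|\le C2^{jm}$ for all $j\ge1$. Listing the $r_k^*$ in nonincreasing order gives $r_k^*\le Ck^{-1/m}$. It remains to restrict $\sigma_k^\pm$ to such balls, of slightly larger radius, and to scale the masses down to $a/2$.
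\end{proof}

\section{The number of components}

We now collect the slack of many components in one of them. Each component takes over some of the work of a neighbor, which frees the neighbor to do the same for a third one. The next lemma organizes this relay. Let $\alpha\in(1-1/m,1)$ and $p:=1/(1-\alpha)$, so that $p>m$.

\begin{lemma}\label{lem:relay}
Let $G$ be a finite set, $k_0\in G$, and $w_k\ge0$ with $\sum_{k\in G}w_k=1$. Let $\rho_k$, $k\in G$, be measures of the same mass in $(0,1]$, concentrated on subsets $A_k$ of a dyadic cube $P_0$ of side $h$. Suppose that $\operatorname{diam}A_k\le r_k$, where $r_k>0$ and $\sum_kr_k^p\le h^p$. Then there are $f_{kl}\ge0$, $k,l\in G$, such that for each $k$
\begin{equation}\label{eq:flow}
\sum_lf_{kl}-\sum_lf_{lk}=w_k-\mathbf 1_{\{k=k_0\}},\qquad\sum_lf_{lk}\le1,
\end{equation}
and $\sum_{k,l}f_{kl}^\alpha\,d_\alpha(\rho_k,\rho_l)\le Ch$.
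\end{lemma}

\begin{proof}
Pick $y_k\in A_k$, and order $G$ so that $k_0$ is least. For a dyadic cube $P\subseteq P_0$, let
\[
G(P):=\{k\in G:\ y_k\in P,\ r_k\le\ell(P)\},
\]
and let $k(P):=\min G(P)$ when this set is nonempty. The sets $G(P)$ increase with $P$, and $G(P_0)=G$. By \eqref{eq:irrigation}, $d_\alpha(\rho_k,\rho_l)\le C\ell(P)$ for $k,l\in G(P)$.

Let $P_k^0\subset P_k^1\subset\cdots\subset P_0$ be the cubes $P$ with $k\in G(P)$. The smallest has side less than $2r_k$. Send the amount $w_k$ along the route
\[
k,\ k(P_k^0),\ k(P_k^1),\ \cdots,\ k(P_0)=k_0,
\]
ignoring steps that do not change the index. Let $f_{kl}$ be the total amount that steps from $k$ to $l$. The equation in \eqref{eq:flow} is clear. Each route is decreasing, so it enters any index at most once, which gives the inequality.

The step from $k(P)$ to the index of the parent of $P$ carries the amount $w(P):=\sum_{k\in G(P)}w_k$. There are $2^{jm}$ cubes of side $2^{-j}h$, and their amounts add up to at most $1$. By subadditivity and H\"older's inequality,
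\begin{align*}
\sum_{k,l}f_{kl}^\alpha\,d_\alpha(\rho_k,\rho_l)
&\le C\sum_kw_k^\alpha r_k+C\sum_{P\subsetneq P_0}w(P)^\alpha\ell(P)\\
&\le C\Big(\sum_kr_k^p\Big)^{1/p}+Ch\sum_{j\ge1}2^{-j}\,2^{jm(1-\alpha)}\le Ch .\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{prop:slack}
Under the assumptions \eqref{eq:standing}, $\sum_{k\in I_Q}\varepsilon_k\le C$ for every $Q\in\mathcal W$.
\end{proposition}

\begin{proof}
We may assume that $Q$ has side $1$. Take the labelling and the measures $\rho_k^\pm$ of Proposition \ref{prop:concentration}, and let $r_k=Ck^{-1/m}$ be the bound on the diameters. Let $h=h(m,\alpha)\le1$ be a small power of $2$, to be fixed below. Since $p>m$, there is $K=K(m,\alpha,h)$ with $\sum_{k>K}r_k^p\le h^p$.

For $k>K$ we have $r_k\le h$, so each of $\rho_k^\pm$ charges at most $2^m$ dyadic cubes of side $h$. Passing to smaller measures, we may assume that $\rho_k^\pm$ has mass $b:=2^{-m-1}a$ and is concentrated in one such cube $P_k^\pm\subseteq Q^\pm$. Divide the indices $k>K$ into at most $h^{-2m}$ groups according to $(P_k^-,P_k^+)$. It suffices to show that each group $G$ has $\sum_{k\in G}\varepsilon_k<1$, for then the total slack is at most $K+h^{-2m}$.

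Suppose that $\sum_{k\in G}\varepsilon_k\ge1$, and put $w_k:=\varepsilon_k/\sum_{l\in G}\varepsilon_l$. Then $w_k\le\varepsilon_k<1/2$. Choose $k_0\in G$ at random with probabilities $w_k$, and let $t_k:=w_k-\mathbf 1_{\{k=k_0\}}$. We have
\[
\mathbb E[t_k]=0,\qquad\sum_{k\in G}\mathbb E[t_k^2]=\sum_{k\in G}w_k(1-w_k)\ge\frac12 .
\]
Lemma \ref{lem:ends} gives $S_k=g_kT_k$ with $\partial S_k=\rho_k^+-\rho_k^-$. By \eqref{eq:whitney} there is a cutoff function $\varphi$, supported in a ball of radius $C$ and with $|\nabla\varphi|\le C$, that equals $1$ on $Q^+$ and $0$ on $Q^-$. Lemma \ref{lem:gain} then gives $\int g_k^2\,d|T_k|\ge b^2/C$.

For each value of $k_0$, apply Lemma \ref{lem:relay} separately to $(\rho_k^+)_{k\in G}$ and $(\rho_k^-)_{k\in G}$, obtaining $f_{kl}^+$ and $f_{kl}^-$. Let $V_{kl}^\pm\in Path(\rho_k^\pm,\rho_l^\pm)$ be optimal, and set
\[
U_k:=\sum_lf_{kl}^+V_{kl}^+-\sum_lf_{kl}^-V_{kl}^- .
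\]
Then $\sum_k\Ma(U_k)\le Ch$. By \eqref{eq:flow}, the boundary of $T_k+t_kS_k+U_k$ is $\tilde\mu_k^+-\tilde\mu_k^-$, where
\[
\tilde\mu_k^\pm:=\mu_k^\pm-\Big(\sum_lf_{lk}^\pm\Big)\rho_k^\pm+\sum_lf_{kl}^\pm\,\rho_l^\pm .
\]
These measures are positive, because $\sum_lf_{lk}^\pm\le1$ and $\rho_k^\pm\le\mu_k^\pm$. Both have mass $m_k+bt_k\le m_k+\varepsilon_k=1$. Also $\sum_{k\in G}\tilde\mu_k^\pm=\sum_{k\in G}\mu_k^\pm$. So Lemma \ref{lem:perturb} applies and gives $b^2\le Ch$, with $C$ independent of $h$. This is false for small $h$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\alpha\in(1-1/m,1)$. There is $C=C(m,\alpha)$ such that, for any compactly supported Radon measures $\mu^\pm$ on $\R^m$ of equal mass $M>0$ and any $c>0$, Problem \ref{problem} has a reduced solution whose number of components satisfies
\begin{equation}\label{eq:main}
N\le\frac Mc+1+C\,\Phi_c(\mu^-,\mu^+).
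\end{equation}
If $\mu^-\perp\mu^+$, then every reduced solution satisfies \eqref{eq:main}.
\end{theorem}

\begin{proof}
Dividing all masses by $c$, we may assume $c=1$. A reduced solution exists by \eqref{eq:irrigation} and Proposition \ref{prop:existence}.

First consider any reduced solution with $\mu_k^-\perp\mu_k^+$ for each $k$. This condition is automatic when $\mu^-\perp\mu^+$. At most one load is $\le1/2$. By \eqref{eq:slack}, Proposition \ref{prop:core}, \eqref{eq:IQ} and Proposition \ref{prop:slack},
\[
N-M=\sum_k\varepsilon_k\le1+C\Phi_1(\pi)+\sum_{Q\in\mathcal W}\min\Big\{C,\frac{\pi(Q)}a\Big\}\le1+C\Phi_1(\pi).
\]

In general, start from a finite solution. Subtract $\mu_k^-\wedge\mu_k^+$ from both marginals of each component and discard the empty components. If two components now have total load at most $1$, merge them and repeat. After finitely many steps we reach a reduced multi-path, possibly empty, from $\mu^--\lambda$ to $\mu^+-\lambda$ for some measure $\lambda\ge0$. Each of its components has mutually singular marginals. It is optimal, because the cost has not increased and $\lambda$ can be added to any competitor by components with zero current. Adding $\lambda$ along the diagonal does not change $\Phi_1$ of a plan. So, by the first case, its number $N'$ of components is at most the right side of \eqref{eq:main}.

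Now put $\lambda$ back, adding multiples of it to both marginals of each component until that component is full. If some mass is left, open new components with zero current and fill them in turn. This gives a solution with at most $\max\{N',\lceil M\rceil\}$ components, which we reduce.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\alpha\in(1-1/m,1)$, and let $N$ be the number of components of any reduced optimal multi-path.
\begin{itemize}
\item[(1)] If $d:=\operatorname{dist}(\spt\mu^-,\spt\mu^+)>0$ and $D:=\operatorname{diam}(\spt\mu^-\cup\spt\mu^+)$, then $N\le M/c+C(D/d)^m$ for every $c>0$.
\item[(2)] If $\mu^-$ has bounded density and $\mu^+$ has finite support, then $N=M/c+O(\log(1/c))$ as $c\to0$.
\item[(3)] If $m\ge2$, $\mu^-$ has bounded density and is concentrated on a bounded Lipschitz domain $\Omega$, and $\mu^+(\Omega)=0$, then $N=M/c+O(c^{-(1-1/m)})$ as $c\to0$.
\end{itemize}
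\end{corollary}

\begin{proof}
In each case $\mu^-\perp\mu^+$. For any plan $\pi$, we count the Whitney pairs of a given dyadic side $\ell$ with $\pi(Q)>0$. Only sides $\ell\le D$ occur.

In case (1) we also have $\ell\ge d/(4\sqrt m)$, and there are at most $C(D/\ell)^m$ pairs of side $\ell$. Hence $\Phi_c(\pi)\le C(D/d)^m$. In the other two cases $\pi(Q)\le\mu^-(Q^-)=O(\ell^m)$. In case (2) there are $O(1)$ pairs of side $\ell$. In case (3) the cube $Q^-$ lies within $C\ell$ of $\partial\Omega$, so there are $O(\ell^{1-m})$ pairs. Splitting the sum \eqref{eq:Phi} at $\ell=c^{1/m}$ gives both claims.
\end{proof}

\begin{example}
The error terms in \eqref{eq:main} and in Corollary \ref{cor:main}(1) have the right order. In Example \ref{ex:dipoles}, let the $2n$ points fill the grid $\{1,\cdots,2L\}^m$, and let $t=j+2/3$ for any integer $j\ge0$. Then $d=1$, $D\le2L\sqrt m$, and every optimal multi-path has
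\[
N-M=n/3=(2L)^m/6\ge(D/d)^m/C ,
\]
while $\Phi_1(\mu^-,\mu^+)\le C(D/d)^m$.
\end{example}

For disjoint supports, the excess is bounded even without merging.

\begin{corollary}
In the setting of Corollary \ref{cor:main}(1), every optimal multi-path, reduced or not, has at most $M/c+C'$ components, where $C'$ depends only on $m$, $\alpha$ and $D/d$.
\end{corollary}

\begin{proof}
The components of load greater than $c/2$ form a reduced optimal multi-path between their own marginals, to which Corollary \ref{cor:main}(1) applies. It remains to count the others. Put $\bar\mu_k^\pm:=\mu_k^\pm/m_k$ and $e_k:=d_\alpha(\bar\mu_k^-,\bar\mu_k^+)\ge d$. For $k\ne l$ with $m_l\le m_k\le c/2$, let
\[
\Delta:=d_\alpha(\bar\mu_k^-,\bar\mu_l^-)+d_\alpha(\bar\mu_k^+,\bar\mu_l^+).
\]
We may merge these two components and send the mass $m_l$ by way of $\bar\mu_k^-$ and $\bar\mu_k^+$. Since $e_l\ge e_k-\Delta$, optimality gives
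\[
m_k^\alpha e_k+m_l^\alpha(e_k-\Delta)\le(m_k+m_l)^\alpha e_k+m_l^\alpha\Delta\le(m_k^\alpha+\alpha m_l^\alpha)e_k+m_l^\alpha\Delta .
\]
Thus $\Delta\ge(1-\alpha)d/2$. Rescale so that $D=1$. The pairs of probability measures on a unit ball form a compact metric space under $\Delta$, so the size of such a separated family is bounded in terms of $m,\alpha$ and $D/d$.
\end{proof}

\section{Case study: Single source}

In this section we show that the threshold $1-1/m$ cannot be lowered when $m\ge3$. We build many Y-shaped components, each slightly below capacity, whose trunks avoid the targets of all the others.

\begin{theorem}\label{thm:threshold}
Let $m\ge3$, $0<\alpha<1-1/m$, and $q:=\max\{2,1/(1-\alpha)\}<m$. There are $\kappa>0$ and finitely supported measures $\mu^+$ on $\{1\le|y|\le2\}$, of arbitrarily large mass $M$, such that every optimal multi-path from $M\delta_0$ to $\mu^+$ with capacity $1$ has
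\[
N\ge M+\kappa M^{1-q/m}.
\]
\end{theorem}

Here $D/d\le4$ and $\Phi_1(\mu^-,\mu^+)\le C$, so both \eqref{eq:sep} and \eqref{eq:main} fail.

\begin{proof}
We fix a large $A$ and a small $\varepsilon_0$, depending only on $m$ and $\alpha$, and then let $r\to0$. The constants $C$ below do not depend on $A,\varepsilon_0$ or $r$. Put $\varepsilon:=\varepsilon_0r^q$ and $h:=(1-\varepsilon)/2$. We write $|\tau|$ for the length of an arc $\tau$.

\emph{Step 1: the target.} Take a maximal $2Ar$-separated set $\mathcal U$ of unit vectors, and for each $u\in\mathcal U$ a unit vector $v\perp u$. For $u\in\mathcal U$ and $\rho\in[1,2]\cap2Ar\mathbb Z$, we call the two points
\[
y^\pm=\rho\,(u\cos r\pm v\sin r)
\]
a \emph{twin}. Let $\mu^+$ give mass $h$ to each of these points. The number $n$ of twins is comparable to $(Ar)^{-m}$, and $M=n(1-\varepsilon)$. Atoms of different twins are at least $Ar$ apart. Every atom makes an angle at least $r$ with every $u\in\mathcal U$, so its distance from the ray $\R_+u$ is at least $r/2$.

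Define $\omega\in(0,\pi/2)$ by $\cos\omega=2^{\alpha-1}$, and let
\[
\lambda:=(2h)^{\alpha-1}\frac{\cos(\omega-r)}{\cos\omega}\in[1,1+Cr].
\]
Consider an arc $\tau$ from $0$ to a point $x_0$, and arcs $\tau_\pm$ from $x_0$ to the points $y^\pm$ of a twin. From $|\tau_\pm|\ge\langle u\cos\omega\pm v\sin\omega,\,y^\pm-x_0\rangle$ we obtain
\begin{equation}\label{eq:Y}
(2h)^\alpha|\tau|+h^\alpha(|\tau_+|+|\tau_-|)-2h\lambda\rho\ \ge\ (2h)^\alpha\Delta,\qquad\Delta:=|\tau|-\langle u,x_0\rangle\ge0 .
\end{equation}
Both sides vanish for straight arcs with $x_0=\rho u\sin(\omega-r)/\sin\omega$. So serving each twin by its own component costs $\lambda\int|y|\,d\mu^+$ in total.

For $0\ne\nu\le\mu^+$ with $\|\nu\|\le1$, set
\[
J(\nu):=d_\alpha(\|\nu\|\delta_0,\nu)-\lambda\int|y|\,d\nu .
\]
We claim that if $J(\nu)\le0$, then $\nu$ is the restriction of $\mu^+$ to one twin and $J(\nu)=0$. An optimal multi-path has $\sum_kJ(\mu_k^+)\le0$, so the claim forces $N=n$. Then $N-M=n\varepsilon_0r^q\ge\kappa M^{1-q/m}$, as required.

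\emph{Step 2: $\nu$ is close to a twin.} Let $J(\nu)\le0$, and take an optimal finite tree from $\|\nu\|\delta_0$ to $\nu$. Let $\gamma_y$ be its arc from $0$ to an atom $y$, so that the multiplicity is $\theta(x)=\nu(\{y:x\in\gamma_y\})$. With $H(\theta):=\theta^\alpha-\theta\ge(1-\alpha)\theta(1-\theta)$, we have
\begin{equation}\label{eq:J}
J(\nu)=\int H(\theta)\,d\Hs+\int(|\gamma_y|-\lambda|y|)\,d\nu ,
\end{equation}
and hence
\begin{equation}\label{eq:excess}
\int H(\theta)\,d\Hs+\int(|\gamma_y|-|y|)\,d\nu\le Cr\|\nu\| .
\end{equation}
Now $\int\theta\,d\Hs\ge\|\nu\|$. Also, $2\theta(x)(\|\nu\|-\theta(x))$ is the $\nu\times\nu$-measure of the pairs $(y,y')$ for which $x$ lies on exactly one of $\gamma_y,\gamma_{y'}$. Therefore
\[
(1-\|\nu\|)\|\nu\|+\frac12\iint|y-y'|\,d\nu\,d\nu\le\int\theta(1-\theta)\,d\Hs\le Cr\|\nu\| .
\]
So $\|\nu\|\ge1-Cr$, and some atom $y$ has $\int|y-y'|\,d\nu(y')\le Cr$. Let $y^\pm$ be the twin containing it, with parameters $u,\rho$. Let $\nu'$ be the part of $\nu$ outside this twin, and put
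\[
t:=\|\nu'\|,\qquad s:=2h-\nu(\{y^+,y^-\})\ge0 .
\]
Then $t\le C/A$ and $s\le C/A+Cr$ are as small as we wish. Since $\|\nu\|=2h+t-s\le1$, we also have $t-s\le\varepsilon$.

Write $\gamma_{y^\pm}=\tau\cup\tau_\pm$, where $\tau$ is the common part, and let $Y:=\tau\cup\tau_+\cup\tau_-$. On $\tau_\pm$ we have $|\theta-h|\le s+t$, so $\theta\in[1/4,3/4]$ there. By \eqref{eq:excess},
\[
|\tau_\pm|\le Cr,\qquad0\le|\gamma_{y^\pm}|-\rho\le Cr,\qquad1/2\le|\tau|\le3 .
\]

\emph{Step 3: comparison with the full twin.} For an atom $y$ of $\nu'$, let $p_y:=|\tau\setminus\gamma_y|$ and $o_y:=|\gamma_y\setminus Y|$. Following the tree from $y$ to $y^+$ gives $Ar\le o_y+p_y+Cr$, so $p_y+o_y\ge Ar/2$.

The right side of \eqref{eq:J}, evaluated for the tree $Y$ with mass $h$ at each of $y^\pm$, equals the left side of \eqref{eq:Y}. It is thus at least $\Delta/2$. Passing from this tree to the actual one changes the terms as follows.
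\begin{itemize}
\item The second integral in \eqref{eq:J}, and the integral of $H$ over $\tau_\pm$, decrease by at most $Cr(s+t)$.
\item On $\tau$ we have $\theta=2h+t-s-\phi$, where $\phi(x):=\nu'(\{y:x\notin\gamma_y\})$. Near $1$ we have $-1\le H'\le-c_1$, with $c_1:=(1-\alpha)/2$. Hence $H(\theta)-H(2h)\ge c_1\phi+c_1(s-t)_+-(t-s)_+$.
\item Off $Y$ we have $\theta\le t$. If $t>0$, then $t^{\alpha-1}\ge2$ and $H(\theta)\ge\frac12t^{\alpha-1}\theta$.
\end{itemize}
Adding up, with the integral omitted if $t=0$, we get
\begin{equation}\label{eq:compare}
\begin{aligned}
0\ge J(\nu)\ge{}&\frac\Delta2-Cr(s+t)+\frac{c_1}2(s-t)_+-3(t-s)_+\\
&+\int\Big(c_1p_y+\frac12t^{\alpha-1}o_y\Big)d\nu' .
\end{aligned}
\end{equation}
Half of the last integral is at least $c_1Art/4$, and $s+t\le2t+(s-t)_+$. For large $A$ and small $r$ we can therefore absorb the term $Cr(s+t)$, which leaves
\begin{equation}\label{eq:final}
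\frac\Delta2+\frac{c_1}4(s-t)_++\frac14t^{\alpha-1}\int o_y\,d\nu'\le3\min\{t,\varepsilon\}.
\end{equation}

\emph{Step 4: conclusion.} Since $q\ge2$, \eqref{eq:final} gives $\Delta\le6\varepsilon_0r^2$. For $x\in\tau$ we have $|\tau|\ge|x|+\langle u,x_0-x\rangle$, where $x_0$ is the endpoint of $\tau$. Thus $|x|-\langle u,x\rangle\le\Delta$, and
\[
\big|x-|x|u\big|^2=2|x|\,\big(|x|-\langle u,x\rangle\big)\le36\,\varepsilon_0r^2 .
\]
For small $\varepsilon_0$, the trunk $\tau$ therefore stays within $r/4$ of the ray $\R_+u$. The atoms of $\nu'$ are at least $r/2$ from this ray and at least $Ar-Cr$ from $\tau_\pm$, so $o_y\ge r/4$. Since $q(1-\alpha)\ge1$, \eqref{eq:final} now gives
\[
\frac{t^\alpha r}{16}\le3\min\{t,\varepsilon\}\le3t^\alpha\varepsilon^{1-\alpha}\le3\varepsilon_0^{1-\alpha}\,t^\alpha r .
\]
For $\varepsilon_0^{1-\alpha}<1/48$ this forces $t=0$. Then $s=0$ by \eqref{eq:final}, and $J(\nu)=0$ by \eqref{eq:compare}. This proves the claim.
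\end{proof}

\end{document}
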